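# One control versus two: spurious solutions of the optimality conditions for Volterra equations with variable impulse times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the necessary conditions of Belbas and Schmidt, for controls with $N$ variable switching times, are from being sufficient. We treat smooth nonlinear Volterra equations whose impulses, if any, are generated by the jumps of the control, with a Hamiltonian uniformly convex in the control and an inactive control constraint. For a scalar control, if every optimal measurable control turns at least $k\ge1$ times, the number of local minimizers grows at least like $N^k$. If, in addition, no constant control is an extremal, some local minimizers miss the optimal cost by an amount independent of $N$. For two or more controls and an open dense set of linear cost terms, the solutions for large $N$ correspond one-to-one to the Pontryagin extremals. For convex problems the conditions are then sufficient.

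## 1. Introduction.

A system with memory, described by a Volterra integral equation, is often controlled through finitely many decisions, each of which changes the control and may give an impulse to the state. If the decision times are prescribed, a convex control problem remains convex. If they are to be chosen, convexity is lost, and the optimality conditions may acquire solutions that have nothing to do with the underlying problem.

Belbas and Schmidt derived first-order necessary conditions for prescribed times in [BS1] and for $N$ variable times in [BS2]. The natural converse would say that, for large $N$, these conditions have one solution for each Pontryagin extremal of the problem with measurable controls, and no other solutions. We investigate when this is true.

For ordinary differential equations, the condition at a free switching time was studied by Bourdin and Dhar [BD]. Bourdin and Trélat [BT] proved convergence for optimal solutions on prescribed partitions whose mesh tends to zero. The asymptotic placement of the times is studied for linear systems by Bini and Buttazzo [BB], and for bilinear systems in [AO]. When there are no dynamics, the problem becomes one of approximation with free knots, and is related to quantization. There, Lloyd [L] observed that the first-order conditions can have several solutions, and Trushkin [T] gave conditions for uniqueness. Barrow, Chui, Smith and Ward [BCSW] and Chow [C] proved that best approximants are eventually unique for scalar functions whose relevant derivative does not vanish. These last results are the closest predecessors of ours. We know of no earlier count of all solutions of the conditions in a nonlinear control problem, even without memory.

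In this paper we show that the answer depends on the number $m$ of controls. We assume smooth data, a Hamiltonian uniformly convex in the control, an inactive control constraint, and impulses of the form (2.2) below.

- For $m=1$ we prove a lower bound. If every optimal control turns at least $k\ge1$ times, there are at least $cN^k$ local minimizers for large $N$. If no constant is an extremal, some local minimizers do not even approach the optimal cost (Theorem 4.1).
- For $m\ge2$ the converse holds for an open dense set of linear cost terms, and it preserves the Morse index (Theorems 6.1 and 7.1). No assumption is made on the mesh of a solution or on its distance from an extremal.
- For every $m$, if the extremals are nondegenerate, the converse holds after adding any positive multiple of $\sum(\tau_{i+1}-\tau_i)^3$ to the cost (Theorem 8.1).

The threshold comes from a count of equations. In a spurious limit of solutions, the control is frozen on some interval, yet it minimizes the Hamiltonian at an endpoint of that interval. This imposes $m$ equations on one free time.

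## 2. Statement of the problem.

Let $U\subset\mathbb R^m$ be compact and convex, with nonempty interior. We set $S_N:=\{\boldsymbol\tau:0<\tau_1<\dots<\tau_N<T\}$, $\tau_0:=0$, $\tau_{N+1}:=T$. A point $(\boldsymbol\tau,\mathbf a)\in S_N\times U^{N+1}$ defines the step function $u=a_i$ on $(\tau_i,\tau_{i+1})$. The state $y(t)\in\mathbb R^n$, the impulses and the cost are given by

$$y(t)=y_0(t)+\int_0^tf(t,s,y(s),u(s))\,ds+g(t),\tag{2.1}$$

$$g(t)=\phi(t,0,a_0)+\sum_{i\ge1:\ \tau_i<t}[\phi(t,\tau_i,a_i)-\phi(t,\tau_i,a_{i-1})],\tag{2.2}$$

$$J=\int_0^T[F(t,y(t),u(t))-w(t)\cdot u(t)]\,dt.\tag{2.3}$$

Here $\phi$ is smooth, and $w$ will serve as a parameter. The model of [BS2] allows more general impulses and impulse costs, which we do not treat. With (2.2), a switch that does not change the control has no effect, so the problems for different $N$ are nested.

We call $(\boldsymbol\tau,\mathbf a)$ a *stationary point of order $N$* if

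$$\frac{\partial J}{\partial\tau_j}=0\quad(1\le j\le N),\qquad\frac{\partial J}{\partial a_i}\cdot(b-a_i)\ge0\quad(b\in U,\ 0\le i\le N).\tag{2.4}$$

These are the requirements expressed by (5.12) and (7.3) of [BS2].

Summation by parts gives $g(t)=\phi(t,t,u(t))-\int_0^t\phi_s(t,s,u(s))\,ds$. We take $y(t)-\phi(t,t,u(t))$ as a new state, and replace $f$ and $F$ by

$$f(t,s,y+\phi(s,s,a),a)-\phi_s(t,s,a),\qquad F(t,y+\phi(t,t,a),a).$$

This removes $g$ without changing the function $J(\boldsymbol\tau,\mathbf a)$. From now on the substitution is understood to have been made, and a *control* is any measurable $u:[0,T]\to U$. Its co-state and Hamiltonian are defined by

$$p(t)=F_y(t,y(t),u(t))+\int_t^Tp(s)f_y(s,t,y(t),u(t))\,ds,\tag{2.5}$$

$$H_u(t,a)=F(t,y(t),a)-w(t)\cdot a+\int_t^Tp(s)f(s,t,y(t),a)\,ds.\tag{2.6}$$

The following conditions are in force throughout.

(1). The functions $y_0,f,F,w$ are $C^\infty$, and $f_y$ is bounded.

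(2). There is $\kappa>0$ such that $\partial_a^2H_u(t,a)\ge\kappa\,\mathrm{Id}$ for all controls $u$, all $t$, and all $a\in U$.

(3). There is $d>0$ such that, for every control $u$ and interval $I$, the minimizer of $\int_IH_u(t,\cdot)\,dt$ over $U$ is at distance at least $d$ from $\partial U$.

For instance, let the original data be smooth, with $f=f_0(t,s,y)+B(t,s)a$, $\phi=B_1(t,s)a$ and $F=F_0(t,y)+\frac r2|a|^2$, where $f_0,F_0$ have bounded first and second $y$-derivatives. Then $p$ is bounded independently of $r$ and $U$. The conditions hold if $r$ is large (any $r>0$ if $B_1=0$) and $U$ is a large ball. The cost need not be convex.

Changing $w$ to $\tilde w$ moves the minimizers in (3) by at most $\|w-\tilde w\|_\infty/\kappa$. Hence the set $\mathcal O$ of those $w$ for which (3) holds is open in $C^\infty([0,T],\mathbb R^m)$.

We denote by $v_u(t)$ the minimizer of $H_u(t,\cdot)$, and we set $z_u(t):=\partial_aH_u(t,u(t))$. An *extremal* is a control with $u=v_u$, or equivalently $z_u=0$. Constants $C,c>0$ are independent of $N$ and of the controls being estimated, and are locally uniform in $w$.

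## 3. Background on the Hamiltonian.

By Gronwall's inequality, $y,\dot y,p$ are uniformly bounded, and any two controls satisfy

$$\begin{aligned}|y(t)-\tilde y(t)|&\le C\|u-\tilde u\|_1,\\|\dot y(t)-\dot{\tilde y}(t)|+|p(t)-\tilde p(t)|&\le C\big(|u(t)-\tilde u(t)|+\|u-\tilde u\|_1\big).\end{aligned}\tag{3.1}$$

Consequently $H_u(t,a)$, its $a$-derivatives, and $v_u(t)$ are Lipschitz in all their arguments, with $u$ measured in $L^1$. Also $\partial_t\partial_aH_u(t,a)$ is Lipschitz in $(a,u)$, with $u$ measured in $L^\infty$.

Let $\mathcal H(t,y,a)$ be the right-hand side of (2.6) with a free variable $y$ in place of $y(t)$. By Fubini's theorem,

$$J(\tilde u)-J(u)=\int_0^T[\mathcal H(t,\tilde y,\tilde u)-\mathcal H(t,y,u)-p\,(\tilde y-y)]\,dt.$$

Since $p=\mathcal H_y(t,y,u)$, Taylor's formula and (3.1) give

$$J(\tilde u)-J(u)=\int_0^T[H_u(t,\tilde u(t))-H_u(t,u(t))]\,dt+O(\|\tilde u-u\|_1^2).\tag{3.2}$$

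In particular, every optimal control is an extremal. By (3.2) and conditions (2) and (3), the system (2.4) is equivalent to

$$H_u(\tau_j,a_{j-1})=H_u(\tau_j,a_j),\qquad\int_{\tau_i}^{\tau_{i+1}}z_u(t)\,dt=0.\tag{3.3}$$

We also need higher derivatives on an interval where $u\equiv a$. For $j\ge1$, differentiation of (2.1) expresses $y^{(j)}(t)$ as $\int_0^t\partial_t^jf\,ds$ plus a smooth function of $t,a,y(t),\dots,y^{(j-1)}(t)$. Likewise, each of $p^{(j)}$ and $z_u^{(j)}+w^{(j)}$ is a smooth function of $t,a,y,\dots,y^{(j)},p,\dots,p^{(j-1)}$, plus a term

$$\int_t^Tp(s)\psi(s,t,a,y(t),\dots,y^{(j)}(t))\,ds$$

with $\psi$ smooth. By induction from (3.1), there are constants $C_j$, $j\ge0$, *independent of $w$*, such that

$$|z_u^{(j)}(t)+w^{(j)}(t)|\le C_j,\qquad|z_u^{(j)}(t)-z_{\tilde u}^{(j)}(t)|\le C_j\big(|u(t)-\tilde u(t)|+\|u-\tilde u\|_1\big)\tag{3.4}$$

whenever the controls involved are constant near $t$.

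On a closed interval where $u=v_u$, the control is smooth. Indeed, if it is $C^j$ there, then $H_u$ and its $a$-derivatives are $C^{j+1}$, and so is $v_u$. Thus extremals are smooth. Differentiating $z_{u^*}=0$ along an extremal $u^*$, we obtain

$$\partial_t\partial_aH_{u^*}(t,u^*(t))=-R(t)\dot u^*(t),\qquad R(t):=\partial_a^2H_{u^*}(t,u^*(t)).\tag{3.5}$$

The map $u\mapsto z_u$ is smooth in $L^\infty$ near $u^*$. Its derivative at $u^*$ is the second variation,

$$(Qe)(t)=R(t)e(t)+\int_0^TK(t,s)e(s)\,ds.\tag{3.6}$$

The linearizations of (2.1) and (2.5) have smooth resolvent kernels, so $K$ is smooth up to the boundary on each of the triangles $s<t$ and $s>t$. The integral term in (3.6) is therefore Lipschitz in $t$, with constant $C\|e\|_\infty$, and the elements of $\ker Q$ are smooth.

We call $u^*$ *nondegenerate* if $\ker Q=0$. Then $Q$ is invertible on $L^\infty$, by the Fredholm alternative. The *index* of $u^*$ is the Morse index of $Q$ on $L^2$, which is finite.

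## 4. A lower bound for a single control.

In this section $m=1$. We construct local minimizers by prescribing the signs of their jumps.

The *word* of a step function is the sequence of signs of its nonzero jumps. A *block* is a maximal run of equal signs, and a *subword* is obtained by deleting letters. Let $V$ be the infimum of $J$ over all controls, and $V_\ell$ the infimum over step functions whose word has at most $\ell$ blocks. Step functions are dense in $L^1$, so $V_\ell\downarrow V$.

We first observe that splitting a jump always lowers the cost. If $u$ jumps from $a$ to $b\ne a$ at $\tau$, give it the value $(a+b)/2$ on $(\tau-\delta,\tau+\delta)$. By (3.2) and condition (2), the cost changes by

$$\delta\Big[2H_u\Big(\tau,\frac{a+b}2\Big)-H_u(\tau,a)-H_u(\tau,b)\Big]+O(\delta^2)<0\tag{4.1}$$

for small $\delta>0$.

Fix a word $\mathbf s=(s_1,\dots,s_N)$ with $\ell\ge1$ blocks. Let $\mathcal C(\mathbf s)$ be the set of step functions whose word is a subword of $\mathbf s$. When several jumps occur at the same time, their sum is zero or has the sign of one of them. Hence $\mathcal C(\mathbf s)$ is the image in $L^1$ of the compact set

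$$0\le\tau_1\le\dots\le\tau_N\le T,\qquad a_i\in U,\qquad s_i(a_i-a_{i-1})\ge0.$$

Thus $J$ attains its minimum over $\mathcal C(\mathbf s)$, at some $u$. Suppose that

$$\min_{\mathcal C(\mathbf s)}J<V_{\ell-1}.\tag{4.2}$$

Then the word of $u$ has $\ell$ blocks, so it retains a letter from each block of $\mathbf s$. If one of its blocks were shorter than the corresponding block of $\mathbf s$, we could split a jump in that block without leaving $\mathcal C(\mathbf s)$, contrary to (4.1). So the word of $u$ is $\mathbf s$ itself, and $u$ is given by a point of $S_N\times U^{N+1}$. All nearby points have the same word. Therefore *(4.2) yields a local minimizer of $J$ on $S_N\times U^{N+1}$ with word $\mathbf s$.*

We say that a continuous function *turns at least $k$ times* if there are $k+2$ increasing times at which its successive differences are nonzero and alternate in sign. Every optimal control turns at least $k$ times if and only if

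$$V_k>V.\tag{4.3}$$

Indeed, an optimal control that does not turn $k$ times can be sampled to give step functions with at most $k$ blocks, and then $V_k=V$. Conversely, let $V_k=V$. Step functions with at most $k$ blocks have uniformly bounded variation. By Helly's theorem, some minimizing sequence of them converges almost everywhere to an optimal control. If that control turned $k$ times, we could choose the $k+2$ times to be points of convergence, and the step functions would eventually have at least $k+1$ blocks.

Assume (4.3) with $k\ge1$, and let $\ell>k$ be the least integer with $V_\ell<V_k$. Choose a step function with $\ell$ blocks and cost below $V_{\ell-1}=V_k$. Let $N_1$ be its number of jumps. Every word of length $N$ obtained by lengthening its blocks satisfies (4.2), and the number of these words is

$$\binom{N-N_1+\ell-1}{\ell-1}\ge\binom{N-N_1+k}{k}.$$

Suppose, in addition, that no constant is an extremal. A best constant control $a$ is interior to $U$, by (3.2) and conditions (2) and (3). Since $z_a\not\equiv0$, we have $\int_\tau^Tz_a\,dt\ne0$ for some $\tau\in(0,T)$. A small jump at $\tau$, of the appropriate sign, then gives a cost below $V_0$. Thus (4.2) holds for the word consisting of $N$ copies of that sign. The resulting local minimizer has cost at least $V_1\ge V_k>V$.

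The numbers $V$ and $V_k$ are continuous in $w$, and the absence of constant extremals is an open condition because $U$ is compact. We have proved the following.

**Theorem 4.1.** Let $m=1$, assume (1)–(3), and suppose that every optimal control turns at least $k\ge1$ times.

(a) There is $N_1$ such that, for every $N\ge N_1$, the cost has at least $\binom{N-N_1+k}{k}$ local minimizers in $S_N\times U^{N+1}$, with distinct words of length $N$.

(b) If no constant control is an extremal, then for every $N\ge1$ there is a local minimizer with $J\ge V_1>V$.

All these points satisfy (2.4). The hypotheses persist under small changes of $w$. ///

## 5. Limits of solutions of the necessary conditions.

Now let $m$ be arbitrary. We enlarge the set of solutions of (3.3) so that it contains its limits as $N\to\infty$.

Let $Z\subset[0,T]$ be a closed set containing $0$ and $T$. The components of its complement will be called *plateaus*. We call $(Z,u)$ a *stationary pair* if:

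(i) $u=v_u$ on $Z$, and on each plateau $I$ the control is a constant $a_I$ with $\int_Iz_u\,dt=0$;

(ii) $H_u(t,u(t))-H_u(t,v_u(t))$ agrees almost everywhere with a continuous function $\Delta(t)$.

For finite $Z$ this is (3.3), and for $Z=[0,T]$ it says that $u$ is an extremal. A stationary pair is *pinched* if it has a plateau and $\Delta$ vanishes at some point of $Z$. We call the control problem *regular* if:

(R1). Every extremal is nondegenerate, and its derivative vanishes nowhere on $[0,T]$.

(R2). There is no pinched pair.

Consider a plateau $I=(\alpha,\beta)$ of length $h$, and write $z=z_u$. Since $a_I$ minimizes $\int_IH_u(t,\cdot)\,dt$, condition (2) gives

$$\kappa|a_I-b|\le\sup_{t\in I}|\partial_aH_u(t,b)|\qquad(b\in U).\tag{5.1}$$

Taking $b=v_u(t)$, we find

$$|u-v_u|+|z|\le Ch,\qquad\Delta\le Ch^2\qquad\text{on }I.\tag{5.2}$$

It follows that $\Delta$ vanishes at every non-isolated point of $Z$. On the set where $\Delta>0$, it is therefore locally Lipschitz with a uniform constant. Being continuous, it is Lipschitz on $[0,T]$ with that constant.

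Let $R_I:=\partial_a^2H_u(\alpha,a_I)$. For $t\in I$, the Hessians of $H_u(t,\cdot)$ on the segment from $v_u(t)$ to $a_I$ lie between $e^{-Ch}R_I$ and $e^{Ch}R_I$. Taylor's formula gives

$$\Delta(t)=\tfrac12e^{O(h)}\,z(t)\cdot R_I^{-1}z(t)\qquad(t\in I).\tag{5.3}$$

Since $z$ has mean zero on $I$, we also have

$$-z(\alpha^+)=h\int_0^1(1-x)\dot z(\alpha+hx)\,dx,\qquad z(\beta^-)=h\int_0^1(1-x)\dot z(\beta-hx)\,dx.\tag{5.4}$$

By (3.4), this implies $|z(\alpha^+)+z(\beta^-)|\le Ch^2$.

Suppose that, for some $c_*>0$,

$$|z(\alpha^+)|,\ |z(\beta^-)|\ge c_*(\beta-\alpha)\quad\text{for every plateau }(\alpha,\beta).\tag{5.5}$$

Then (5.3) shows that $\Delta(\alpha)$ and $\Delta(\beta)$ are comparable to $h^2$, and that their ratio is $e^{O(h)}$. The endpoints of a plateau are therefore isolated in $Z$, so each is $0$, $T$, or an endpoint of another plateau. Along a chain of adjacent plateaus, the endpoint values of $\Delta$ change by a factor of at most $e^{CT}$. Hence the lengths in the chain are comparable, and the chain reaches both $0$ and $T$ after finitely many steps. This proves:

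**Lemma 5.1.** If a stationary pair has a plateau and satisfies (5.5), then $Z$ is finite, $\Delta>0$ on $Z$, and the ratios of the plateau lengths are bounded in terms of $c_*$ and the data. ///

Next, let $(Z_l,u_l)$ be stationary pairs for parameters $w_l\to w$ in $\mathcal O$. Along a subsequence, $Z_l\to Z$ in the Hausdorff metric, while $H_{u_l}$, $\partial_aH_{u_l}$, $v_{u_l}$ and $\Delta_l$ converge uniformly.

If $t$ lies in a plateau of $Z$, the plateaus of $Z_l$ containing $t$ converge to it. The values $u_l(t)$, which minimize the integrated Hamiltonians, then converge too. If $t$ is a limit of points of $Z$ from both sides, then $u_l(t)-v_{u_l}(t)\to0$ by (5.2). These two cases cover all but countably many $t$. Thus $u_l$ converges in $L^1$ to a control $u$, the Hamiltonians converge to $H_u$, and $(Z,u)$ is a stationary pair for $w$.

Suppose that the problem for $w$ is regular and that $\min_{Z_l}\Delta_l\to0$. Then $\Delta$ vanishes somewhere on $Z$, and (R2) forces $Z=[0,T]$. So $u$ is an extremal $u^*$, the greatest plateau length of $Z_l$ tends to zero, and $u_l\to u^*$ uniformly by (5.2). By (3.5), $\dot z_{u_l}+R\dot u^*\to0$ uniformly on the plateaus. Now (R1) and (5.4) give (5.5) for large $l$, with a fixed $c_*$. We conclude:

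**Lemma 5.2.** Let the problem for $w$ be regular, and let $(Z_l,u_l)$ be stationary pairs for $w_l\to w$ with $\min_{Z_l}\Delta_l\to0$. Along a subsequence, $u_l$ converges uniformly to an extremal, and for large $l$ either $Z_l=[0,T]$ or the conclusions of Lemma 5.1 hold with a bound independent of $l$. ///

## 6. The solutions near an extremal.

Let the problem be regular and let $u^*$ be an extremal. We shall show that exactly one stationary point of each large order belongs to it. We set

$$\gamma:=\Big(\int_0^T(\dot u^*\cdot R\dot u^*)^{1/3}dt\Big)^3.\tag{6.1}$$

A smooth increasing change of time $t=t(\sigma)$ preserves the form of the problem and multiplies $\dot u^*\cdot R\dot u^*$ by $t'(\sigma)^3$. By (R1), we may therefore assume that $T=1$ and $\dot u^*\cdot R\dot u^*\equiv\gamma$.

We use the interval lengths as variables, as in the time-scaling transformation of [LTRJ]. Put $\varepsilon:=1/(N+1)$. Let $\theta$ be the piecewise linear function with $\theta(i\varepsilon)=\tau_i$, and let $\Theta:=\theta'$. Define a step function $\mu$, with value $\mu_i$ on the cell $(i\varepsilon,(i+1)\varepsilon)$, by

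$$a_i=u^*\Big(\frac{\tau_i+\tau_{i+1}}2\Big)+\varepsilon\mu_i.$$

Then $(\Theta,\mu)$, subject to $\int_0^1\Theta=1$, are coordinates for $(\boldsymbol\tau,\mathbf a)$. For fixed $M\ge2$ and large $N$, we work on the set

$$\mathcal D_M:=\{M^{-1}\le\Theta\le M,\ |\mu|\le M\}.$$

We call a smooth functional $\Psi$ *tame* if it is bounded and, for each $j\ge1$,

$$|D^j\Psi[\zeta_1,\dots,\zeta_j]|\le C\|\zeta_1\|_1\|\zeta_2\|_\infty\cdots\|\zeta_j\|_\infty.\tag{6.2}$$

The bounds may depend on $j$ and $M$, but not on $N$. Single and double integrals of smooth functions of the values of $\theta,\Theta,\mu$, with uniformly bounded coefficients, are tame.

For small $e\in L^\infty$, put $\mathcal J(\Theta,e):=J(u^*+e\circ\theta^{-1})$. The function $\eta=y\circ\theta$ solves

$$\eta(x)=y_0(\theta(x))+\int_0^xf\big(\theta(x),\theta(x'),\eta(x'),u^*(\theta(x'))+e(x')\big)\Theta(x')\,dx'.$$

Here $\Theta$ and $e$ occur only under integral signs. Repeated differentiation and Gronwall's inequality therefore bound $\|D^j\eta[\zeta_1,\dots,\zeta_j]\|_\infty$ by the right-hand side of (6.2). Hence $\mathcal J$ is tame in $(\Theta,e)$. Moreover, $\mathcal J(\Theta,0)=J(u^*)$ and $\partial_e\mathcal J(\Theta,0)=0$, while $\partial_e^2\mathcal J(\Theta,0)$ is the quadratic form

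$$Q_\Theta(e)=\int e\cdot R(\theta)e\,\Theta\,dx+\iint e(x)\cdot K(\theta(x),\theta(x'))e(x')\,\Theta(x)\Theta(x')\,dx\,dx'.$$

Let $\omega(x):=x/\varepsilon-i-\frac12$ on the $i$-th cell. The control with coordinates $(\Theta,\mu)$ corresponds to $e=\varepsilon E$, where

$$E=E_0+\varepsilon\omega^2\Theta^2\int_0^1(1-r)\ddot u^*(\theta-r\varepsilon\omega\Theta)\,dr,\qquad E_0:=\mu-\omega\Theta\,\dot u^*(\theta).$$

Taylor's formula gives

$$\Phi_N:=\frac{J-J(u^*)}{\varepsilon^2}=\frac12Q_\Theta(E)+\frac\varepsilon2\int_0^1(1-r)^2\,\partial_e^3\mathcal J(\Theta,r\varepsilon E)[E,E,E]\,dr.$$

The last integral is tame. To see this, differentiate it, estimate the argument containing $\zeta_1$ in $L^1$, and estimate the other arguments in $L^\infty$. In the same way, $Q_\Theta(E)-Q_\Theta(E_0)$ is $\varepsilon$ times a tame functional.

Expanding $Q_\Theta(E_0)$, we obtain $Q_\Theta(\mu)$, the term $\gamma\int\omega^2\Theta^3=\frac\gamma{12}\int\Theta^3$, and terms in which $\omega$ occurs to the first power in some variable of integration. In each of the latter we write

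$$\omega=\varepsilon\chi',\qquad\chi:=\tfrac12\big(\omega^2-\tfrac14\big),$$

and integrate by parts in that variable, cell by cell. The functions $\Theta,\mu$ are constant on each cell, and $\chi$ vanishes at its ends. The only boundary contribution comes from the jump of $K$ across the diagonal, and it is a single integral of the type described after (6.2). The smooth branch of $K$ in use depends only on the sign of $x-x'$. So each of these terms is $\varepsilon$ times a tame functional. We arrive at

$$\Phi_N=\Phi+\varepsilon\Psi_N,\qquad\Phi(\Theta,\mu):=\frac\gamma{24}\int_0^1\Theta^3dx+\frac12Q_\Theta(\mu),\tag{6.3}$$

with $\Phi$ and $\Psi_N$ tame.

We take gradients with respect to the $L^2$ product on the space of admissible variations of $(\Theta,\mu)$, and we measure them in the supremum norm. The orthogonal projection onto that space is bounded in $L^1$, uniformly in $N$. By (6.2), the gradient of a tame functional and its derivatives are therefore uniformly bounded.

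On the $i$-th cell, $\nabla_\mu\Phi$ equals $\Theta$ times the mean of $Q(\mu\circ\theta^{-1})$ over $(\tau_i,\tau_{i+1})$. By (3.6), this function oscillates on that interval by at most $C\varepsilon\|\mu\|_\infty$. Since $Q$ is invertible on $L^\infty$, we get, for large $N$,

$$\|\nabla_\mu\Phi(\Theta,\mu)\|_\infty\ge c\|\mu\|_\infty\quad\text{on }\mathcal D_M.\tag{6.4}$$

The point $(1,0)$ is critical for $\Phi$. The Hessian there is $L=\operatorname{diag}(\frac\gamma4\mathrm{Id},P_NQ)$, where $P_N$ denotes averaging over cells. By (6.4), $L^{-1}$ is bounded uniformly in $N$.

On the ball of radius $r$ about $(1,0)$, the map $\mathrm{id}-L^{-1}\nabla\Phi_N$ has Lipschitz constant at most $C(r+\varepsilon)$, and it moves the centre by $O(\varepsilon)$. For a fixed small $r$ and all large $N$, the ball therefore contains exactly one critical point of $\Phi_N$, at distance $O(\varepsilon)$ from the centre. We denote its control by $u_N^*$.

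For large $N$ there is no other critical point in $\mathcal D_M$. Indeed, at such a point (6.3) and (6.4) give $\mu=O(\varepsilon)$. The equation for $\Theta$ then reads $\frac\gamma8\Theta^2=\text{const}+O(\varepsilon)$. Since $\int\Theta=1$, we obtain $\Theta=1+O(\varepsilon)$, and the point lies in the ball.

The Hessian at $u_N^*$ is $L+O(\varepsilon)$. It is joined to $L$ by a segment of invertible symmetric operators, so it has the same index as $L$. For large $N$ this is the index of $Q$, since restriction to a subspace cannot raise the index, and $P_N$ tends to the identity on a maximal negative subspace of $Q$.

It remains to account for all stationary points. The extremals are uniformly Lipschitz and form a compact set. They are isolated by (R1), hence finite in number.

Consider any sequence of stationary points with $N\to\infty$. Applying (5.2) to a shortest plateau gives $\min_Z\Delta\to0$. By Lemma 5.2, a subsequence converges uniformly to an extremal $u^*$, with all plateau lengths comparable to $\varepsilon$. Since $Q$ is invertible, (5.2) gives

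$$\|u-u^*\|_\infty\le C\|z_u\|_\infty\le C\varepsilon.$$

The subsequence thus lies in some $\mathcal D_M$, and eventually coincides with $u_N^*$. So for large $N$ there are no stationary points besides those constructed.

Finally, $J$ has a global minimizer on $S_N\times U^{N+1}$. This is because the step functions with at most $N$ jumps form a compact set in $L^1$, and missing switching times can be inserted with zero jumps. If $J$ is convex on the set of controls, its extremals are its minimizers and form a convex set, so there is only one. Our conclusions are as follows.

**Theorem 6.1.** Assume (1)–(3), and let the problem be regular. Then it has finitely many extremals, and for all sufficiently large $N$ the solutions of (2.4) are in one-to-one correspondence with them. The solution belonging to $u^*$ is a nondegenerate critical point with the same index as $u^*$, and

$$\|u_N^*-u^*\|_\infty=O(N^{-1}),\qquad J(u_N^*)=J(u^*)+\frac{\gamma}{24(N+1)^2}+O(N^{-3}).\tag{6.5}$$

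If $J$ is convex on the set of controls, then for large $N$ the conditions (2.4) have exactly one solution, and it is the global minimizer of order $N$. ///

The form of the constant (6.1) is familiar from quantization and sampling [L, BB]. The new assertion is the correspondence.

## 7. The case of two or more controls.

Let $m\ge2$. We prove that the problem is regular for an open dense set of $w\in\mathcal O$.

*Openness.* Let $w_l\to w$, with $w$ regular. By Lemma 5.2, there are no pinched pairs for large $l$, and any sequence of extremals for $w_l$ has a subsequence converging uniformly to an extremal for $w$. The second variations then converge in operator norm, and the derivatives of the extremals converge uniformly by (3.5). Thus (R1) also holds for large $l$.

*Exclusion of infinitely many plateaus.* With the constants of (3.4), consider the condition

$$\min_t|w^{(j)}(t)|>C_j\quad\text{for some }j\ge1.\tag{7.1}$$

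It is open. It is also dense, because for large $\lambda$ the function $\lambda^{1/2-j}(\cos\lambda t,\sin\lambda t,0,\dots,0)$ is small in $C^{j-1}$, while its $j$-th derivative has length $\lambda^{1/2}$. We claim that, under (7.1), every stationary pair has finitely many plateaus.

Otherwise the plateaus accumulate at some $t_0\in Z$ from one side. We take it to be the right side, the other case being symmetric, and we measure time from $t_0$. Put $b:=v_u(0)$. For $\beta\in Z$, $\beta>0$, let $u^\beta$ equal $b$ on $(0,\beta)$ and $u$ elsewhere, and set

$$z^\beta:=z_{u^\beta},\qquad\rho(\beta):=\sup_{(0,\beta)}|u-b|.$$

For $\beta'<\beta$ we have $\|u^\beta-u^{\beta'}\|_1\le\beta\rho(\beta)$. By (3.4), there are vectors $c_j$ with

$$|(z^\beta)^{(j)}(0^+)-c_j|\le C_j\beta\rho(\beta),\qquad|c_j+w^{(j)}(0)|\le C_j.$$

Here $c_0=\partial_aH_u(0,b)=0$, and by (7.1) not all $c_j$ vanish. Let $\nu\ge1$ be the least index with $c_\nu\ne0$. On $(0,\beta)$, Taylor's formula gives

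$$(z^\beta)^{(i)}(t)=\frac{d^i}{dt^i}\frac{c_\nu t^\nu}{\nu!}+O\big(\beta^{\nu+1-i}+\beta\rho(\beta)\big),\qquad i=0,1,2.\tag{7.2}$$

By (5.1) and its pointwise analogue on $Z$,

$$\kappa\rho(\beta)\le\sup_{(0,\beta)}|\partial_aH_u(\cdot,b)|\le\sup_{(0,\beta)}|z^\beta|+C\beta\rho(\beta)\le C\big(\beta^\nu+\beta\rho(\beta)\big).$$

Hence $\rho(\beta)\le C\beta^\nu$ for small $\beta$. On a plateau $(\alpha,\beta)$ of length $h$, with $\beta$ small, (3.4) and (7.2) now yield

$$\dot z_u(t)=\bar c\,t^{\nu-1}+r(t),\qquad|r|\le C\beta^\nu,\quad|\dot r|\le C\beta^{\nu-1},\tag{7.3}$$

where $\bar c=c_\nu/(\nu-1)!\ne0$. We have $\alpha>0$, because plateaus accumulate at $0$. Put

$$A:=\int_0^1(1-x)(\alpha+hx)^{\nu-1}dx,\qquad B:=\int_0^1(1-x)(\beta-hx)^{\nu-1}dx.$$

Both numbers are comparable to $\beta^{\nu-1}$, and they satisfy $|B-A|\le Ch\beta^{\nu-2}$ and $B/A\le(\beta/\alpha)^{\nu-1}$. By (5.4) and (7.3), the vectors $-z_u(\alpha^+)/(hA)$ and $z_u(\beta^-)/(hB)$ are both $\bar c+O(\beta)$, and they differ by $O(h)$. With $\Lambda(t):=\Delta(t)/t^{2\nu-2}$, formula (5.3) therefore gives

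$$0<\Lambda(\beta)\le Ch^2,\qquad\Lambda(\alpha)\ge e^{-Ch}\Lambda(\beta).\tag{7.4}$$

In particular $\alpha$ is isolated in $Z$, so it is the right endpoint of another plateau. Repeating this, we obtain an infinite chain of adjacent plateaus in $(0,\beta)$. The second inequality in (7.4) bounds $\Lambda$ from below at their endpoints. The first then bounds their lengths from below, which is impossible. This proves the claim.

*Exclusion of pinched pairs with finitely many plateaus.* We use the following form of the Sard–Smale theorem ([S]; see [H, Chapter 5]). Let $\Xi(x,w)$ be a $C^1$ map from a product of open subsets of separable Banach spaces into a separable Banach space. Suppose that, at each zero, $D\Xi$ is onto and $D_x\Xi$ is Fredholm of index at most $0$. Then, for a residual set of $w$, the operator $D_x\Xi$ is onto at every zero of $\Xi(\cdot,w)$. If the index is negative, there are no zeros for these $w$.

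Fix $w_0\in\mathcal O$ satisfying (7.1). Let $W$ be the Banach space of power series $\sum b_jt^j$ with $\sum|b_j|(2T)^j<\infty$. It is separable, continuously embedded in $C^\infty$, and dense in $C^2$. We let $w-w_0$ range over a ball in $W$ so small that (3) and (7.1) persist.

For a pinched pair, $Z$ is now a finite union of points and disjoint closed intervals, which we call *arcs*. We delete from $Z$ any isolated interior point where the two adjacent values of $u$ agree and $\Delta>0$. The pair remains stationary and pinched. Every endpoint of a plateau in $(0,T)$ is then of one of three kinds.

- A *jump* separates two plateaus with values $a^-\ne a^+$. There $H_u(t,a^-)=H_u(t,a^+)$, which is one equation.
- A *contact* separates two plateaus and has $\Delta=0$. There $\partial_aH_u(t,a_I)=0$ for a chosen adjacent plateau $I$, which is $m$ equations.
- A *junction* separates a plateau from an arc. There $\Delta=0$, so $u(t^-)=u(t^+)$, which is $m$ equations.

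We also count $0$ or $T$ as a contact if it is an endpoint of a plateau and $\Delta$ vanishes there. A pinched pair has at least one contact or junction.

There are countably many such arrangements, and we fix one. Its unknowns are the interior division times, the plateau values, and the controls on the arcs. We rescale each interval affinely to $[0,1]$ and take the arc controls in $C^2$. We restrict to the open set where all control values are interior to $U$ and $a^-\ne a^+$ at each jump. The system $\Xi=0$ consists of the equations listed above, together with

$$z_u=0\ \text{ on each arc (an equation in }C^2),\qquad\int_Iz_u\,dt=0\ \text{ on each plateau}.\tag{7.5}$$

After rescaling, (2.1) and (2.5) are Volterra equations on a fixed partition, depending smoothly on the unknowns. Hence $\Xi$ is $C^1$.

The derivative of the arc equations with respect to the arc controls is multiplication by $\partial_a^2H_u$, plus an operator bounded from $C^1$ to $C^2$ and hence compact on $C^2$. So (7.5) has index zero in the control variables. Each interior time adds one unknown and either one or $m$ equations, and a contact at $0$ or $T$ adds only equations. Since there is a contact or a junction,

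$$\operatorname{ind}D_x\Xi\le1-m<0.\tag{7.6}$$

The range of $D\Xi$ contains that of $D_x\Xi$, so it is closed. To prove surjectivity we may therefore use any $\delta w\in C^2$. Keep the times fixed, and first choose the variations of the arc controls so as to solve the linearized junction equations, which do not involve $w$.

The remaining equations contain $\delta w$ through its restrictions to the arcs, its integrals over the plateaus, its values at the contacts, and the numbers $\delta w(t)\cdot(a^--a^+)$ at the jumps. The arcs, contacts and jumps are pairwise disjoint, so these data can be prescribed independently. Thus $D\Xi$ is onto. By (7.6), condition (R2) holds for a residual set of $w$ in the ball.

*The extremals.* We apply the same argument to the single arc $[0,T]$. The equation $z_u=0$ has index zero, so for a residual set of $w$ all extremals are nondegenerate.

Next we adjoin the $m$ equations $\dot u(t)=0$, with $t$ either an unknown in $(0,T)$ or a fixed endpoint. These are $C^1$ equations for $u\in C^2$, and the index is at most $1-m$. Surjectivity follows again by choosing first $\delta u$ and then $\delta w$. So (R1) holds for a residual set of $w$ as well.

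Regular parameters therefore exist arbitrarily close to $w_0$. Since (7.1) is dense, we have established:

**Theorem 7.1.** Let $m\ge2$, and assume (1) and (2). For an open dense set of $w\in\mathcal O$ the problem is regular, and all conclusions of Theorem 6.1 hold. ///

## 8. A penalty on the intervals, and particular cases.

The second control need not act on the system. Let $m\ge1$, and suppose only that all extremals are nondegenerate. For $\delta>0$, adjoin a scalar control $\xi\in[-1,\delta T+1]$ and add $\frac12(\xi-\delta t)^2$ to $F$. Conditions (1)–(3) persist.

The new extremals are $(u^*(t),\delta t)$, and they satisfy (R1). On a plateau of length $h$, the value of $\xi$ is $\delta$ times the midpoint, so the last component of $z$ equals $\pm\delta h/2$ at the ends. Thus (5.5) holds, and Lemma 5.1 gives (R2). The enlarged problem is regular.

For fixed times, the added cost is a positive definite quadratic function of the values of $\xi$, with minimum $\frac{\delta^2}{24}\sum(\tau_{i+1}-\tau_i)^3$. Eliminating these values preserves the critical points and their indices. With $\delta^2=24\lambda$, Theorem 6.1 gives:

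**Theorem 8.1.** Let $m\ge1$, assume (1)–(3), and suppose that all extremals are nondegenerate. Fix $\lambda>0$. For all sufficiently large $N$, the stationary points of

$$J+\lambda\sum_{i=0}^N(\tau_{i+1}-\tau_i)^3$$

correspond one-to-one to the extremals, with preservation of the index. The estimates (6.5) hold for the penalized cost, with $\dot u^*\cdot R\dot u^*+24\lambda$ in place of $\dot u^*\cdot R\dot u^*$ in (6.1). ///

Ordinary differential equations are included in all the theorems, by taking $f$ and $y_0$ independent of $t$.

The unconstrained linear-quadratic problem, with $\phi=0$ and $F=\frac12|y|^2+\frac12|u|^2$, can also be brought under (1)–(3). Replace $\frac12|y|^2$ by a smooth nonnegative convex minorant with bounded gradient that agrees with it on a large ball. In either problem, a stationary point minimizes the cost for its own times, so its cost is at most that of the zero control. This bounds $\|u\|_2$, and then $y$, $p$ and $\|u\|_\infty$, independently of $N$ and of the truncation. With $U$ a large ball, the two problems therefore have the same stationary points.

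We close with the simplest example, $J=\frac12\int(u-w)^2dt$ with $m=1$ and $U$ a large interval. At a stationary point each $a_i$ is the mean of $w$ over its interval, and hence a value of $w$ in that interval. If $w$ turns exactly $k$ times, the word has at most $k+1$ blocks, so only $O(N^k)$ words of length $N$ can occur. Thus the exponent in Theorem 4.1(a) is sharp as a count of words.

For $w(t)=t^2$, with the horizon translated to $[-1,1]$, the best nondecreasing control equals $\frac14$ on $[-1,\frac12]$ and $t^2$ afterwards. This follows by integration by parts from

$$\int_{-1}^t\big(\tfrac14-s^2\big)\,ds=-\tfrac1{12}(t+1)(2t-1)^2\le0.$$

Its cost is $9/160$, and by symmetry $V_1=9/160$. So for every $N\ge1$ there is a local minimizer with cost at least $9/160$, although the optimal cost is $O(N^{-2})$.

These local minimizers survive if we adjoin further controls $\xi$ with cost $\frac12|\xi|^2$ and no effect on the state. Hence the exceptional set in Theorem 7.1 can be nonempty for every $m\ge2$.
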